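# A short proof for the partial inverse min–max spanning tree problem under the weighted bottleneck Hamming distance

Claude

*Autonomous unpublished manuscript*

**Abstract** In the partial inverse min–max spanning tree problem (PIMMST), the edge weights of a connected graph are to be modified as cheaply as possible so that a given forest $F$ lies in a min–max spanning tree. Dong, Li and Yang proved that, under the weighted bottleneck Hamming distance, PIMMST on a graph with $m$ edges is solvable in $O(m\log m)$ time, with or without bounds on the modifications. We give a shorter proof. Each edge receives an explicit price, and the optimal value is the maximum, over all spanning trees, of the least price in the tree. One spanning tree computation thus replaces the decision problem and the search over objective values. For nonempty $F$, the running time is $O(m\log(|F|+1))$. We also solve the variant with a prescribed value of the optimal tree, under the same distance, in $O(m)$ time.

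**Keywords** Partial inverse problem · Min–max spanning tree · Weighted bottleneck Hamming distance · Min–max formula

## 1 Introduction

A combinatorial optimization problem asks for a best member of a family of subsets of a weighted ground set. Its *partial inverse problem* prescribes part of a member, and asks for the cheapest change of the weights after which some optimal member contains that part. The problem is *capacitated* if each weight must stay in a given interval. Prescribing a whole member gives the ordinary inverse problem.

Partial inverse problems can be hard even when the underlying problem is easy. Examples are the capacitated assignment problem (Yang, 2001) and the minimum cut problem (Gassner, 2010) under the $l_1$-norm. For maximum spanning trees with capacities, Li et al. (2019) proved APX-hardness under the weighted sum Hamming distance and gave a polynomial algorithm for the bottleneck type.

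For min–max spanning trees, the inverse problem was solved by Yang and Zhang (2007) under the $l_1$- and $l_\infty$-norms, and by Liu and Yao (2008) and Liu and Wang (2009) under Hamming distances. Polynomial algorithms for the partial inverse problem (PIMMST) are due to Tayyebi and Sepasian (2020) for the $l_1$-norm, Dong and Li (2027) for the $l_\infty$-norm, and Dong et al. (2026) for the weighted sum Hamming distance.

The work closest to ours is that of Dong et al. (2023). Their main result is that PIMMST under the weighted bottleneck Hamming distance, capacitated or not, can be solved in $O(m\log m)$ time. This is still the bound recorded by Dong et al. (2026), and we know of no other proof. For each budget, their argument constructs a threshold and a test vector. In the capacitated case it then verifies four facts, each by cases:

- the test vector respects the capacities;
- its maximum on $F$ equals the threshold;
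- no solution within the budget has a smaller maximum on $F$;
- its set of heavy edges contains that of every such solution.

A binary search over the budgets, with a connectivity test at each step, finishes the proof.

We prove instead the formula
$$\text{optimal value}=\max_T\min_{e\in T}p(e),$$
where $T$ ranges over the spanning trees and $p(e)$ is an explicit price for making $e$ at least as heavy as every edge of $F$. Each of the two inequalities takes one paragraph. There is no decision problem and no comparison between two solutions. Uncapacitated, capacitated and infeasible instances are handled together, and a maximizing tree certifies the optimal value.

Two ingredients come from Dong et al. (2023). Lemma 1 below restates their Lemma 2, and the vector (1) is their Eqn. (2). We prove what we need about both. Threshold arguments for bottleneck problems go back at least to Edmonds and Fulkerson (1970). Charging edges for reaching a *fixed* weight level is also a known device; see, for example, Dong et al. (2026). The new point is that our price depends on neither a level nor a budget. For min–max formulas in inverse problems with linear objectives, see Bérczi et al. (2023) and Frank and Horváth (2026).

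Section 2 contains the definitions and the only lemma. Section 3 treats the variant with a prescribed tree value. Section 4 proves the main result and does not use Sect. 3. Section 5 concludes.

## 2 Preliminary

Let $G=(V,E)$ be a connected graph with $m$ edges, and let $F\subseteq E$ be a forest. We assume $F\ne\emptyset$, since otherwise PIMMST requires no modification. The letter $T$ always denotes the edge set of a spanning tree. For a vector $x$ on $E$ and a nonempty set $S\subseteq E$, put $x(S)=\max_{e\in S}x(e)$. A tree minimizing $x(T)$ is a *min–max spanning tree* for $x$. Such a tree can be found in $O(m)$ time (Camerini, 1978). Applied to $-x$, the same algorithm maximizes $\min_{e\in T}x(e)$. Running times count arithmetic operations and comparisons.

An instance also specifies weights $w\in\mathbb R^E$, positive real costs $c(e)$, and bounds $l(e),u(e)\in[0,\infty]$. The uncapacitated problem is the case $l\equiv u\equiv\infty$. Write
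$$a=w-l,\qquad b=w+u.$$
A vector $x\in\mathbb R^E$ is *admissible* if $a\le x\le b$. Its *cost* is its weighted bottleneck Hamming distance from $w$,
$$\|x-w\|_{WBH}=\max\{c(e): x(e)\ne w(e)\}.$$
Throughout, the maximum of an empty set of costs is $0$.

**Definition 1** A *feasible solution* of PIMMST is an admissible vector $x$ for which some min–max spanning tree contains $F$. The goal is to find a feasible solution of least cost. If there is none, the optimal value is $\infty$.

**Lemma 1** *Some min–max spanning tree for $x$ contains $F$ if and only if $x(F)\le x(T)$ for every spanning tree $T$.*

*Proof* If a min–max tree $T_0$ contains $F$, then $x(F)\le x(T_0)\le x(T)$ for every $T$. Conversely, take a min–max tree $T_0$ and extend $F$ to a spanning tree using edges of $T_0$. Since $x(F)\le x(T_0)$, the new tree is also min–max. □

For real numbers $R\ge0$ and $r$, let $w_{R,r}$ move to $r$ every weight that can be moved there at cost at most $R$:
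$$w_{R,r}(e)=\begin{cases}r,& c(e)\le R\text{ and }a(e)\le r\le b(e),\\ w(e),&\text{otherwise.}\end{cases}\tag{1}$$
This vector is admissible and has cost at most $R$. Moreover,
$$w_{R,r}(e)\le r\quad\text{if } w(e)\le r,\ \text{ or if } c(e)\le R\text{ and }a(e)\le r;\tag{2}$$
$$w_{R,r}(e)\ge r\quad\text{if } w(e)\ge r,\ \text{ or if } c(e)\le R\text{ and }b(e)\ge r.\tag{3}$$
To see (2), note that if $w(e)\le r$, both values in (1) are at most $r$. Otherwise $c(e)\le R$ and $a(e)\le r<w(e)\le b(e)$, so the value is $r$. The proof of (3) is symmetric.

## 3 PIMMST with a prescribed value of the optimal tree

Dong et al. (2023) solved the following variant in $O(m\log m)$ time.

**Definition 2** Given an instance of PIMMST and a real number $r$, the problem PIOV_MMST asks for a cheapest feasible solution $x$ with $\min_T x(T)=r$.

The costs of making one weight at most $r$, or at least $r$, are
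$$d^-(e)=\begin{cases}0,&w(e)\le r,\\ c(e),&a(e)\le r<w(e),\\ \infty,&r<a(e),\end{cases}\qquad d^+(e)=\begin{cases}0,&w(e)\ge r,\\ c(e),&w(e)<r\le b(e),\\ \infty,&b(e)<r.\end{cases}$$

**Theorem 1** *Under the weighted bottleneck Hamming distance, with or without capacities, the optimal value of PIOV_MMST is*
$$D=\max\Big\{d^-(F),\ \min_T d^-(T),\ \max_T\min_{e\in T}d^+(e)\Big\}.$$
*If $D<\infty$, then $w_{D,r}$ is optimal. The problem can be solved in $O(m)$ time.*

*Proof* By Lemma 1, an admissible $x$ satisfies the constraints of Definition 2 exactly when three conditions hold: $x\le r$ on $F$; $x\le r$ on some spanning tree; and every spanning tree has an edge $e$ with $x(e)\ge r$.

If an admissible $x$ has cost $R$, then $x(e)\le r$ implies $d^-(e)\le R$, and $x(e)\ge r$ implies $d^+(e)\le R$. The three conditions therefore give $D\le R$. If $D<\infty$, then for $R=D$ and $x=w_{D,r}$ the converse implications hold by (2) and (3). Hence $w_{D,r}$ meets all three conditions. Finally, two calls of Camerini's algorithm compute $D$. □

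## 4 PIMMST under the weighted bottleneck Hamming distance

### 4.1 A formula for the optimal value

For $t\in\mathbb R\cup\{\infty\}$, the cost of making every weight in $F$ at most $t$ is
$$\lambda(t)=\begin{cases}\max\{c(f): f\in F,\ w(f)>t\},& t\ge a(F),\\ \infty,&t<a(F).\end{cases}\tag{4}$$
By Lemma 1, every spanning tree needs an edge that is at least as heavy as all of $F$. To turn $e$ into such an edge, we may leave its weight alone or pay $c(e)$ to raise it, and then bring $F$ down to it. Accordingly, define the *price* of $e$ by
$$p(e)=\min\big\{\lambda(w(e)),\ \max\{c(e),\lambda(b(e))\}\big\}.\tag{5}$$

**Theorem 2** *Under the weighted bottleneck Hamming distance, with or without capacities, the optimal value of PIMMST is*
$$R^*=\max_T\min_{e\in T}p(e).$$
*If $R^*<\infty$, then $w_{R^*,r}$ is optimal, where $r$ is the least number $t\in\{w(e),b(e):e\in E\}$ with $\lambda(t)\le R^*$.*

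*Proof* Let $x$ be a feasible solution of cost $R$. For every $t\ge x(F)$ we have $\lambda(t)\le R$, because $t\ge a(F)$ and $x$ changes each $f\in F$ with $w(f)>t$. By Lemma 1, any spanning tree has an edge $e$ with $x(e)\ge x(F)$. If $x(e)=w(e)$, then $\lambda(w(e))\le R$. Otherwise $c(e)\le R$, and $\lambda(b(e))\le R$ since $b(e)\ge x(e)$. In both cases $p(e)\le R$. Hence $R^*\le R$.

Conversely, let $R=R^*$ be finite. The number $r$ exists and is finite, since $\lambda(w(F))=0$. Put $x=w_{R,r}$. As $\lambda(r)\le R$, each $f\in F$ with $w(f)>r$ has $c(f)\le R$ and $a(f)\le r$. So $x(F)\le r$ by (2). Any spanning tree $T$ has an edge $e$ with $p(e)\le R$. By (5) and the minimality of $r$, either $w(e)\ge r$, or $c(e)\le R$ and $b(e)\ge r$. So $x(e)\ge r$ by (3). Thus $x(F)\le r\le x(T)$ for every $T$, and by Lemma 1, $x$ is a feasible solution of cost at most $R$. □

### 4.2 The algorithm

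It remains to evaluate the formula.

---

**Algorithm 1** PIMMST under the weighted bottleneck Hamming distance

**Require:** An instance $(G,F,w,c,l,u)$.

**Ensure:** An optimal solution and the optimal value, or "Infeasible".

1. Compute $\lambda(w(e))$, $\lambda(b(e))$ and $p(e)$ for every $e\in E$.
2. Find a spanning tree whose least price is largest, and call this price $R^*$.
3. If $R^*=\infty$, **return** "Infeasible". Otherwise **return** $w_{R^*,r}$ and $R^*$, with $r$ as in Theorem 2.

---

**Theorem 3** *For a connected graph with $m$ edges and a nonempty forest $F$, Algorithm 1 solves PIMMST under the weighted bottleneck Hamming distance, with or without capacities, in $O(m\log(|F|+1))$ time. In particular, it runs in $O(m\log m)$ time.*

*Proof* Theorem 2 gives correctness. For Line 1, compute $a(F)$, sort $F$ by decreasing weight, and store the largest cost in each prefix. By (4), each value of $\lambda$ is then one lookup in this sorted list, which takes $O(\log(|F|+1))$ time. Line 2 takes $O(m)$ time by Camerini's algorithm, with $\infty$ represented by any number larger than all costs. Line 3 takes $O(m)$ time. □

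This completes the proof of the main result.

**Remark 1** For the bound $O(m\log m)$, Line 2 needs only Kruskal's greedy algorithm. Scan the edges by decreasing price; $R^*$ is the price of the last edge added to the tree.

**Remark 2** The budget tests of Dong et al. (2023, Theorems 6 and 7) are not needed above, but they follow from the same argument. Fix a real $R\ge0$. Let $\rho$ be the largest of the numbers $w(f)$ for $f\in F$ with $c(f)>R$, and $a(f)$ for $f\in F$ with $c(f)\le R$. By (4), $\lambda(t)\le R$ if and only if $t\ge\rho$.

If $\rho=-\infty$, all prices are at most $R$, so $R^*\le R$. If $\rho$ is finite and $R^*\le R$, the second paragraph of the proof of Theorem 2 applies with this $R$ and with $r=\rho$. Hence a feasible solution of cost at most $R$ exists if and only if $\rho=-\infty$ or $w_{R,\rho}$ is feasible. Without capacities, this is their Theorem 6.

In their Theorem 7 the bounds are finite. The test vector equals $\min\{\rho,b(e)\}$ on those edges with $c(e)\le R$ that lie in $F$ or have $w(e)<\rho$, and equals $w(e)$ elsewhere. It too is admissible, costs at most $R$, is at most $\rho$ on $F$, and is at least $\rho$ on all edges of price at most $R$. By Lemma 1 and Theorem 2, it is feasible exactly when $R^*\le R$.

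**Example** Let $G$ be the cycle $e_1=v_1v_2$, $e_2=v_2v_3$, $e_3=v_3v_4$, $e_4=v_4v_1$ with the chord $e_5=v_1v_3$. Let $F=\{e_4,e_5\}$, with the following data.

| | $e_1$ | $e_2$ | $e_3$ | $e_4$ | $e_5$ |
|---|---|---|---|---|---|
| $w$ | 1 | 2 | 3 | 4 | 7 |
| $c$ | 2 | 1 | 6 | 5 | 3 |
| $[a,b]$ | $[1,5]$ | $[2,3]$ | $[3,9]$ | $[2,4]$ | $[3,7]$ |

*Step 1.* The function $\lambda$ takes the values $\infty,5,3,0$ on $(-\infty,3)$, $[3,4)$, $[4,7)$, $[7,\infty]$, respectively. Hence $p=(3,5,5,3,0)$.

*Step 2.* The tree $\{e_1,e_2,e_3\}$ has least price $3$, and only two edges have a larger price. Hence $R^*=3$.

*Step 3.* We get $r=4$ and $w_{3,4}=(4,2,3,4,4)$. All edges at $v_1$ now have weight $4$, so $\{e_2,e_4,e_5\}$ is a min–max spanning tree containing $F$.

## 5 Conclusion

Under the weighted bottleneck Hamming distance, PIMMST reduces to a single bottleneck spanning tree problem on the same graph, with the prices (5) as weights. This gives a short proof of the theorem of Dong et al. (2023), including its capacitated form, and sharpens the running time to $O(m\log(|F|+1))$ for nonempty $F$. The variant with a prescribed tree value takes linear time.
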